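\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\geQ}{\ge_{\cQ}}
\newcommand{\leQ}{\le_{\cQ}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Stk}{\operatorname{Stk}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Generic finite convergence of the semidefinite hierarchy\\ for smooth copositive kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the energy of a kernel over probability measures is an infinite dimensional copositive program, and the hierarchy of Kuryatnikova and Vera gives lower bounds that converge to its value. We prove that for a $C^2$ kernel on a closed manifold the hierarchy is exact at a finite level whenever the potential of each minimizer attains its minimum only on the support of that minimizer, with positive definite Hessian. The minimizers need not be isolated. For $2\le k\le\infty$ this condition holds on an open dense set of $C^k$ kernels, and also on an open dense set of rotation invariant $C^k$ kernels on every sphere. Among all $C^0$ or all $C^1$ kernels, finite convergence holds only on a meager set. For a polynomial kernel on a compact semialgebraic set, it holds after adding almost any polynomial external field of the same degree. We give no bound on the level.
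\end{abstract}

\section{Introduction}\label{sec:intro}

A continuous symmetric kernel $K$ on a compact space $V$ is \emph{copositive} if its energy is non-negative at every probability measure on $V$. The least energy of an arbitrary kernel is therefore the value of a copositive program:
\[
\lambda(K):=\min_{\nu}\iint K(x,y)\,d\nu(x)\,d\nu(y)=\max\{\lambda:\ K-\lambda\text{ is copositive}\}.
\]
Such problems are central in energy minimization on spheres \cite{BGMPV}. Dobre, D\"ur, Frerick and Vallentin \cite{DDFV} showed that the same cone also describes packing problems, among them the kissing number problem.

Kuryatnikova and Vera \cite{KV} extended the matrix cones of Pe\~na, Vera and Zuluaga \cite{PVZ} to cones $Q^V_0\subseteq Q^V_1\subseteq\cdots$ of copositive kernels. By their main theorem, the bounds
\[
\lambda_r(K):=\sup\{\lambda:\ K-\lambda\in Q^V_r\}
\]
increase to $\lambda(K)$. On the sphere, level zero is the linear programming (LP) method of Delsarte, Goethals and Seidel \cite{DGS}, and level one is a relative of the three-point bound of Bachoc and Vallentin \cite{BV}. Further convergence theorems are due to Bekker and de Oliveira Filho \cite{BO} and Bekker \cite{Bekker}.

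To prove that a configuration is optimal one needs an exact bound. We say that the hierarchy has \emph{finite convergence} for $K$ if $K-\lambda(K)\in Q^V_r$ for some $r$. Exact semidefinite bounds for energy have been found case by case, see for instance \cite{CW}, and it is natural to ask whether they are exceptions. For polynomial optimization in finitely many variables, Nie \cite{Nie} proved that finite convergence is the rule. His theorem does not apply to kernels, for three reasons. The space of measures has infinite dimension. The minimizers of an invariant kernel come in continuous families. Finally, the only squares available in $Q^V_r$ are squares of linear functions of the measure.

Our first contribution is a criterion for finite convergence on any compact metric space (Theorem~\ref{thm:main}). For a $C^2$ kernel on a closed manifold it is enough to check the \emph{potential} $U_\mu(x)=\int K(x,y)\,d\mu(y)$ of each minimizer $\mu$: it should attain its minimum only on the support of $\mu$, with positive definite Hessian (Theorem~\ref{thm:smooth}). This condition tests the motion of one point at a time. Nothing is assumed about the Hessian of the energy under a joint motion of the atoms.

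Our second contribution is to show that finite convergence is typical from smoothness $C^2$ on (Theorem~\ref{thm:generic}). It holds on an open dense set of $C^k$ kernels for $k\ge2$, and only on a meager set for $k\le 1$. The positive statement remains true within the rotation invariant kernels on a sphere, although the LP bound fails on non-empty open sets of such kernels. We also obtain an almost everywhere statement for polynomial kernels (Theorem~\ref{thm:poly}). As far as we know, these are the first generic finite convergence theorems for copositive kernels on infinite spaces.

Section~\ref{sec:prelim} describes the hierarchy in terms of polynomial functions of a measure. Section~\ref{sec:finite} proves the criterion, and Section~\ref{sec:generic} applies it to generic kernels. Section~\ref{sec:connections} compares the results with earlier ones and explains their limits. The longest perturbation argument is postponed to Section~\ref{sec:proofs}.

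\section{Preliminaries}\label{sec:prelim}

Throughout, $(V,d)$ is a compact metric space and $\cP$ is the weakly compact set of Borel probability measures on $V$. A \emph{closed manifold} is a compact connected smooth manifold of positive dimension without boundary, with a Riemannian distance. For matrices, $\succeq$ is the positive semidefinite (PSD) order. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Kernels and potentials}

All kernels are continuous and symmetric. For $z\in V^k$ we write $K(z,z)$ for the matrix $(K(z_i,z_j))_{i,j}$. A measure $\mu\in\cP$ of energy $\lambda(K)$ is a \emph{minimizer}. For copositive $K$, a measure $\mu\in\cP$ of energy $0$ is a \emph{zero}. Comparing a minimizer $\mu$ with $(1-t)\mu+t\delta_x$ gives
\begin{equation}\label{eq:EL}
U_\mu\ge\lambda(K)\ \text{ on }V,\qquad U_\mu=\lambda(K)\ \text{ on }\supp\mu .
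\end{equation}
The functions $\lambda$ and $\lambda_r$ are $1$-Lipschitz in the supremum norm. If $K_j\to K$ uniformly, every limit of minimizers of $K_j$ is a minimizer of $K$. The energy of a polynomial kernel depends on finitely many moments, so by Carath\'eodory's theorem such a kernel has a finitely supported minimizer.

\subsection{Tensors and polynomial functions of a measure}

A \emph{tensor of order $k$} is a function $T\in C(V^k)$. Its average over all permutations of the arguments is $\sigma(T)$, and $\Stk^r(T)$ is $T$ with $r$ dummy arguments appended. A tensor $S$ is \emph{2-PSD} if $S(\cdot,\cdot,z)$ is a PSD kernel for every $z$. The cones of \cite{KV} are
\[
Q^V_r=\{K:\ \sigma(\Stk^r(K))=\sigma(N)+\sigma(S)\text{ for some }N\ge0\text{ and some 2-PSD }S\}.
\]
We associate with $T$ the function $[T]$ on $\cP$ given by $[T](\nu)=\int T\,d\nu^{\otimes k}$. These functions, for all orders, form an algebra $\cA$. It is dense in $C(\cP)$ by the Stone--Weierstrass theorem. Put
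\[
\cA_+=\{[N]:N\ge0\},\qquad \cQ=\{[N]+[S]:N\ge0,\ S\text{ is 2-PSD}\}.
\]
Since $[\Stk^r(T)]=[T]$, these are convex cones of non-negative functions. We write $F\geQ G$ if $F-G\in\cQ$. For $u\in\cQ$ let
\[
\cJ(u)=\{F\in\cA:\ \pm F\leQ Cu\text{ for some }C\}.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\alph*.]
\item We have $\cA_+\cQ\subseteq\cQ$. Moreover, $K\in\bigcup_rQ^V_r$ if and only if $[K]\in\cQ$.
\item Let $T$ have order $k$ and let $[T]\ge\eps>0$. Then $\sigma(\Stk^{r-k}(T))\ge0$ for $r\ge k^2\|T\|_\infty/\eps$. In particular, every strictly positive element of $\cA$ lies in $\cA_+$.
\item If $\pm F\leQ u$, and $g,\tilde g\in\cA$ satisfy $|g|<\tilde g$, then $\pm gF\leQ\tilde gu$. In particular, $\cJ(u)$ is an ideal.
\end{enumerate}
\end{lemma}
\begin{proof}
$a.$ The tensor product of a 2-PSD tensor with a non-negative tensor is 2-PSD. For the second claim, note that $[T]=0$ if and only if $\sigma(T)=0$: evaluate at $\sum_it_i\delta_{z_i}$, use homogeneity, and take the coefficient of $t_1\cdots t_k$.

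$b.$ We use the sampling argument of \cite{DF}. Let $\nu$ be the empirical measure of $z\in V^r$. Then $[T](\nu)$ and $\sigma(\Stk^{r-k}(T))(z)$ are the means of $T$ over $k$ entries of $z$ drawn with and without replacement. They differ by at most $k^2\|T\|_\infty/r$.

$c.$ Apply $a$ and $b$ to $2(\tilde gu\pm gF)=(\tilde g+g)(u\pm F)+(\tilde g-g)(u\mp F)$.
\end{proof}

\section{Finite convergence of the hierarchy}\label{sec:finite}

For a kernel $K$ define
\[
\Delta(x,y)=K(x,x)+K(y,y)-2K(x,y),\qquad \omega(x,y)=d(x,y)^2+|\Delta(x,y)| .
\]

\begin{theorem}\label{thm:main}
Let $K$ be a Lipschitz copositive kernel on a compact metric space $V$. Assume that:
\begin{enumerate}[label=(\Alph*)]
\item there are $c_0,\delta>0$ such that $[K](\nu)\ge c_0\iint_{d(x,y)<\delta}\omega\,d\nu\,d\nu$ for all $\nu\in\cP$;
\item every zero $\mu$ of $K$ has $U_\mu>0$ outside $\supp\mu$.
\end{enumerate}
Then $K\in Q^V_r$ for some $r$.
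\end{theorem}

The first ingredient of the proof is a way to patch local inequalities. It is an elementary variant of the order unit method of Burgdorf, Scheiderer and Schweighofer \cite{BSS}, which Schweighofer and Vargas \cite{SV} applied to copositive matrices.

\begin{proposition}\label{prop:patch}
Let $f\in\cA$ be non-negative and let $u\in\cQ$. Assume that:
\begin{enumerate}[label=(\roman*)]
\item finitely many $\rho_i\in\cA_+$ with $\rho_if\in\cQ+\cJ(u)$ generate, together with $\cJ(u)$, the unit ideal;
\item if $f(\mu)=0$, then $\rho f\geQ cu$ for some $\rho,c\in\cA$ that are positive at $\mu$.
\end{enumerate}
Then $f\in\cQ$.
\end{proposition}
\begin{proof}
Write $\rho_if=q_i+j_i$ with $q_i\in\cQ$ and $j_i\in\cJ(u)$. Let $R=\sum_i\rho_i$ and $v=Rf+C_1u$, with $C_1$ so large that $v\geQ u+\sum_iq_i$. The ideal $\cJ(v)$ contains $\cJ(u)$ and each $q_i$, hence each $\rho_if$. By (i) it contains $f$, say $\pm f\leQ C_2v$.

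For each $\nu\in\cP$ there are $\rho',c\in\cA$, positive at $\nu$, with $\rho'f\geQ cv$. Indeed, if $f(\nu)>0$, then $v(\nu)>0$ and we take $\rho'=v$ and $c=f$. If $f(\nu)=0$, we use (ii) and take $\rho'=C_1\rho+cR$. Scale so that $\rho'(\nu)=1$. Choose $\tilde g\in\cA$ with $\tilde g>|1-\rho'|$ and $C_2\tilde g(\nu)<c(\nu)$. By Lemma~\ref{lem:basic}$c$,
\[
f=\rho'f+(1-\rho')f\geQ c_\nu v,\qquad\text{where } c_\nu:=c-C_2\tilde g\ \text{ is positive at }\nu .
\]
By compactness there are finitely many $c_{\nu_l}$ and a continuous partition of unity $\theta_l$ on $\cP$ with $\sum_l\theta_lc_{\nu_l}>0$. After a small uniform change, the $\theta_l$ are strictly positive elements of $\cA$ with sum one. Lemma~\ref{lem:basic} now gives $f=\sum_l\theta_lf\geQ(\sum_l\theta_lc_{\nu_l})v\geQ0$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:main}, $K$ satisfies its hypotheses and $f=[K]$. By Lemma~\ref{lem:basic} we may assume that $K$ has a zero. Let $Z_k\subseteq V^k$ be the union of the sets $(\supp\mu)^k$ over all zeros $\mu$.

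\begin{lemma}\label{lem:supports}
Each $Z_k$ is closed. Every zero has the form $\sum_{i=1}^kw_i\delta_{p_i}$ with $w_i>0$ and $d(p_i,p_j)\ge\delta$ for $i\ne j$. The matrix $K(p,p)$ is PSD with null space $\R w$, so its proper principal submatrices are invertible.
\end{lemma}
\begin{proof}
The set of zeros is compact, and $\supp\mu=\{U_\mu=0\}$ for a zero $\mu$, by \eqref{eq:EL} and (B). Hence $Z_k$ is closed. The separation follows from (A). The quadratic form of $K(p,p)$ is non-negative near $w$ and vanishes at $w$, so it is PSD. A null space of dimension two or more would contain a probability vector $w'$ with some $w'_i=0$. This would be a zero whose potential vanishes at $p_i$, contrary to (B).
\end{proof}

Call a tensor of order $k$ \emph{negligible} if it vanishes on a neighborhood of $Z_k$. The functions $[N]$ with $N$ negligible form an ideal of $\cA$.

Let $Y_k$ consist of the pairs $(p,x)\in V^k\times V$ such that $p$ lists the support of a zero without repetition and $d(x,p_i)\ge\delta/4$ for all $i$. By Lemma~\ref{lem:supports}, these $p$ are the $\delta$-separated tuples in $Z_k$ with $\det K(p,p)=0$. Thus $Y_k$ is compact and disjoint from $Z_{k+1}$, and it is empty for large $k$. For each non-empty $Y_k$ fix a negligible $N_k\ge0$ that is positive on $Y_k$. Fix also a kernel $\eta$ with values in $[0,1]$, equal to $1$ where $d\le\delta/2$ and to $0$ where $d\ge3\delta/4$. We define the following elements of $\cQ$:
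\[
u_1=[\eta\omega],\qquad u_2(\nu)=\int U_\nu(z)^2\,d\nu(z),\qquad u_3=\sum_k[N_k],\qquad u_0=u_1+u_2+u_3 .
\]

Next we examine $f$ near a zero $\mu=\sum_{i=1}^kw_i\delta_{p_i}$. Let $B_i$ be the closed ball of radius $\eps\le\delta/8$ about $p_i$, and let $B=B_1\times\dots\times B_k$. Take continuous functions $\chi_i:V\to[0,1]$, supported in $B_i$ and equal to $1$ near $p_i$. Put
\[
\chi_0=1-\sum_{i=1}^k\chi_i,\quad m_i=[\chi_i],\quad \rho=m_1\cdots m_k,\quad F=\big[K(x,y)(1-\chi_0(x))(1-\chi_0(y))\big].
\]
So $m_0$ measures the mass away from the atoms, and $F$ is the energy of the remaining mass.

\begin{lemma}\label{lem:local}
Let $N$ be negligible and let $u=u_0+[|N|]$. If $\eps$ is small enough, then:
\begin{enumerate}[label=\alph*.]
\item $\pm(f-F)\leQ Cm_0$, and $f\geQ F+cm_0$ for some $c\in\cA$ with $c(\mu)>0$.
\item There is a tensor $h_0\ge0$, supported in $B$ and equal to $1$ near $p$, with $[h_0]m_0\in\cJ(u_0)$.
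\item There is an integer $L$ with $\rho^LF\in\cQ$ and $\rho^Lu\leQ C\rho^L(F+m_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
$a.$ By the symmetry of $K$,
\[
(f-F)(\nu)=\int\chi_0(x)g_x(\nu)\,d\nu(x),\qquad g_x(\nu):=\int K(x,y)(2-\chi_0(y))\,d\nu(y).
\]
The first claim follows since $K$ is bounded. By (B), $g_x(\mu)=2U_\mu(x)>0$ on the compact set $\supp\chi_0$. So there is $c\in\cA$ with $c(\mu)>0$ and $c(\nu)<g_x(\nu)$ for all $x\in\supp\chi_0$ and $\nu\in\cP$. Lemma~\ref{lem:basic}$b$ represents all these $g_x-c$ by non-negative tensors of one order that depend continuously on $x$. Multiplying by $\chi_0(x)$ and integrating gives $f-F-cm_0\in\cA_+$.

$b.$ The non-negative tensor $\Psi(z,x)=N_k(z,x)+\sum_i(\eta\omega)(z_i,x)$ is positive on $\{p\}\times\supp\chi_0$; here $N_k=0$ if $Y_k$ is empty. If $h_0$ is supported close enough to $p$, then $h_0(z)\chi_0(x)\le C\Psi(z,x)$. Moreover, $[\Psi]\leQ Cu_0$.

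$c.$ We sample $L\ge3$ points from each ball. For a continuous $k\times k$ matrix function $G$ of points $x_i^\ell$, where $1\le i\le k$ and $1\le \ell\le L$, define
\[
\langle G\rangle(\nu)=\sum_{i,j=1}^km_i(\nu)m_j(\nu)\int G_{ij}\prod_{a,\ell}\chi_a(x_a^\ell)\,d\nu(x_a^\ell).
\]
If the quadratic form of $G$ is non-negative whenever all $x_i^\ell\in B_i$, then $\langle G\rangle\in\cQ$. Indeed, it comes from the 2-PSD tensor $\frac12\sum_{i,j}(G_{ij}+G_{ji})\chi_i(x)\chi_j(y)\prod_{a,\ell}\chi_a(x_a^\ell)$. From now on assume $x_i^\ell\in B_i$, and put
\[
\bar K_{ij}=\frac1{L^2}\sum_{\ell,\ell'}K(x_i^\ell,x_j^{\ell'}),\qquad
\bar\omega=\frac1{L^2}\sum_i\sum_{\ell,\ell'}\omega(x_i^\ell,x_i^{\ell'}).
\]
For small $\eps$ the matrix $\bar K$ is close to $K(p,p)$, uniformly in $L$. By Lemma~\ref{lem:supports}, its least eigenvalue has a unit eigenvector $\xi$ whose entries are positive and bounded away from zero. By homogeneity, (A) applies to the measure $L^{-1}\sum_{i,\ell}\xi_i\delta_{x_i^\ell}$. This bounds the least eigenvalue from below:
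\begin{equation}\label{eq:eig}
\bar K\succeq c_1\bar\omega I,\qquad\text{with $c_1>0$ independent of $L$.}
\end{equation}
Fix $L\ge3$ with $L-1\ge1/c_1$. Let $G$ agree with $\bar K$ off the diagonal, and let
\[
G_{ii}=\frac1{L(L-1)}\sum_{\ell\ne\ell'}K(x_i^\ell,x_i^{\ell'})
=\bar K_{ii}-\frac1{2(L-1)L^2}\sum_{\ell,\ell'}\Delta(x_i^\ell,x_i^{\ell'}).
\]
Every term of every entry of $G$ involves two different integration variables, so $\langle G\rangle=\rho^LF$. By \eqref{eq:eig}, $G\succeq\bar K-\frac{\bar\omega}{2(L-1)}I\succeq\frac12\bar K$. Hence
\begin{equation}\label{eq:F}
\rho^LF\geQ\tfrac12\langle\bar K\rangle\geQ0 .
\end{equation}

It remains to bound the summands of $u$. For small $\eps$, the negligible tensors in $u$ vanish when all their arguments lie in $\bigcup_iB_i$. Therefore $u_3+[|N|]\leQ Cm_0$. In $u_1$ and $u_2$, insert $1=\chi_0+\dots+\chi_k$ in every argument. The terms containing $\chi_0$ are again $\leQ Cm_0$. We multiply the other terms by $\rho^L$.

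For $u_1$ we get $\sum_i\langle\omega(x_i^1,x_i^2)e_ie_i\tr\rangle$, because $\eta$ vanishes between different balls. By \eqref{eq:eig} this is $\leQ C\langle\bar K\rangle$.

For $u_2$ we get $\sum_im_i\langle\kappa_i^2(\kappa_i^3)\tr\rangle$, where $\kappa_i^\ell$ is the vector $(K(x_i^1,x_j^\ell))_j$. Two samples from one ball are at distance at most $L\sqrt{\bar\omega}$, and $K$ is Lipschitz. So $\|\kappa_i^\ell-\bar Ke_i\|\le C\sqrt{\bar\omega}$. For every $\xi\in\R^k$ it follows that
\[
(\xi\tr\kappa_i^2)(\xi\tr\kappa_i^3)\le2\|\bar K\xi\|^2+C\bar\omega\|\xi\|^2\le C\,\xi\tr\bar K\xi ,
\]
by \eqref{eq:eig} and since $\bar K$ is bounded and PSD. As $m_i$ and $1-m_i$ lie in $\cA_+$, this contribution is also $\leQ C\langle\bar K\rangle$. Now use \eqref{eq:F}.
\end{proof}

The multiplier $\rho$ vanishes at measures that miss one of the balls. The next lemma is what allows us to remove it.

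\begin{lemma}\label{lem:unit}
Let $\mathcal I$ be the ideal generated by $\cJ(u_0)$, by all $[N]$ with $N$ negligible, and by all $g\in\cA_+$ with $gf\in\cQ+\cJ(u_0)$. Then $1\in\mathcal I$.
\end{lemma}
\begin{proof}
It suffices to show that $1$ lies in the radical $\sqrt{\mathcal I}$. We first identify two kinds of its elements.
\begin{enumerate}[label=(E\arabic*)]
\item If $T(z)^2\le C\sum_{i<j}(\eta\omega)(z_i,z_j)$, then $[T]\in\sqrt{\mathcal I}$. Indeed, $\pm2T(z)T(z')\le T(z)^2+T(z')^2$ gives $\pm[T]^2\leQ Cu_1$.
\item If $E(\nu)=\int h(z)U_\nu(z_i)\,d\nu^{\otimes k}(z)$ with $h$ continuous, then $E\in\sqrt{\mathcal I}$. Indeed, integrating the squares $(h(z)U_\nu(z_i)\pm h(z')U_\nu(z_i'))^2$ gives elements of $\cQ$, so $\pm E^2\leQ\|h\|_\infty^2u_2$.
\end{enumerate}

We claim that $[h]\in\sqrt{\mathcal I}$ for every Lipschitz tensor $h$ of order $k$ that is supported on $\delta/4$-separated tuples. The case $k=1$, $h=1$ is the lemma. For large $k$ there are no such tuples, and we use downward induction on $k$. By a Lipschitz partition of unity, it suffices to find for each $\delta/4$-separated $p\in V^k$ a neighborhood of $p$ such that the claim holds for all $h$ supported in it.

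\emph{Case 1: $p\notin Z_k$.} Then $h$ is negligible.

\emph{Case 2: $K(p,p)$ is invertible.} For $z$ near $p$ let
\[
\varphi_z(x)=\sum_i\beta_i(z)K(z_i,x),\qquad \beta(z)=K(z,z)^{-1}\mathbf 1 .
\]
Then $\varphi_z(z_i)=1$ for all $i$, so $|1-\varphi_z(x)|\le C\min_id(x,z_i)$. Let $\theta(z,x)\in[0,1]$ be Lipschitz, equal to $0$ if $\min_id(x,z_i)\le\delta/4$ and to $1$ if $\min_id(x,z_i)\ge\delta/2$. With $x$ as an additional argument,
\[
[h]=[h\varphi]+[h(1-\varphi)(1-\theta)]+[h(1-\varphi)\theta].
\]
The three terms lie in $\sqrt{\mathcal I}$ by (E2), (E1) and the induction hypothesis, respectively.

\emph{Case 3: $p\in Z_k$ and $K(p,p)$ is singular.} By Lemma~\ref{lem:supports}, $p$ lists the support of a zero. Lemma~\ref{lem:local} with $N=0$ gives
\[
[h_0]\rho^Lf=[h_0]\rho^LF+\rho^L[h_0](f-F)\in\cQ+\cJ(u_0),
\]
so $[h_0]\rho\in\sqrt{\mathcal I}$. Let $g$ be either $h_0$ or $\chi_1\otimes\dots\otimes\chi_k$. We may assume that $g=1$ on the support of $h$. Then
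\[
[g][h^2]-[h]^2=\tfrac12\big[g(z)g(z')(h(z)-h(z'))^2\big]\in\cJ(u_0),
\]
because $h$ is Lipschitz and $g$ is supported in $B$. Thus $[h]^4\equiv[h_0]\rho\,[h^2]^2$ modulo $\mathcal I$, and $[h]\in\sqrt{\mathcal I}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
An expression for $1$ given by Lemma~\ref{lem:unit} has finitely many terms, and its negligible terms add up to a single $[N]$. Hence condition (i) of Proposition~\ref{prop:patch} holds for $u=u_0+[|N|]$.

To check (ii), let $\mu$ be a zero and apply Lemma~\ref{lem:local}. Write $\tau=[h_0]$, and let $C_1,C_2$ be such that $\rho^Lu\leQ C_1\rho^L(F+m_0)$ and $\tau m_0\leQ C_2u$. Fix $0<\gamma<\min(1,c(\mu))$. Choose $g\in\cA$ with $g>\max(0,\gamma-c)$ and $C_1C_2\,g(\mu)<\gamma\tau(\mu)$. Both $g$ and $g+c-\gamma$ lie in $\cA_+$, so
\[
\tau\rho^Lf\ \geQ\ \gamma\tau\rho^L(F+m_0)+(c-\gamma)\rho^L\tau m_0\ \geQ\ \Big(\frac{\gamma\tau}{C_1}-C_2\,g\Big)\rho^Lu .
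\]
The multipliers of $f$ and $u$ are positive at $\mu$. Therefore $f\in\cQ$, and Lemma~\ref{lem:basic}$a$ finishes the proof.
\end{proof}

\subsection{Smooth kernels}

\begin{definition}
Let $K$ be a $C^2$ kernel on a closed manifold. A minimizer $\mu$ is \emph{regular} if every point at which $U_\mu$ attains its minimum lies in $\supp\mu$, and the Hessian of $U_\mu$ is positive definite at each such point.
\end{definition}

By \eqref{eq:EL}, a regular minimizer has finite support.

\begin{theorem}\label{thm:smooth}
If all minimizers of a $C^2$ kernel $K$ on a closed manifold $V$ are regular, then $K-\lambda(K)\in Q^V_r$ for some $r$.
\end{theorem}
\begin{proof}
We may assume $\lambda(K)=0$. Then (B) holds, $K$ is Lipschitz, and $\omega\le Cd^2$. It remains to verify (A).

Let $\mu$ be a zero. Around its atoms choose disjoint closed coordinate balls $B_i$ on which $U_\mu$ has positive definite Hessian in the coordinates. For $\nu$ near $\mu$, let $b_i$ be the coordinate barycenter of $\nu|_{B_i}$, and let $\bar\nu=\sum_i\nu(B_i)\delta_{b_i}$. As $\nu\to\mu$ we have $\bar\nu\to\mu$, so $W=U_\nu+U_{\bar\nu}$ tends to $2U_\mu$ in $C^2$. Hence, for $\nu$ near $\mu$, the function $W$ is uniformly convex on each $B_i$ and uniformly positive outside the balls. The energy of $\bar\nu$ is non-negative, and subtracting it gives
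\[
[K](\nu)\ge\int W\,d(\nu-\bar\nu)\ge c\Big(\nu\big(V\setminus{\textstyle\bigcup_i}B_i\big)+\sum_i\int_{B_i}\|x-b_i\|^2\,d\nu(x)\Big)
\]
with $c>0$. This implies (A) for $\nu$ in a neighborhood of $\mu$, with any $\delta$ smaller than the distances between the balls. Finitely many such open neighborhoods cover the zeros, and $[K]$ has a positive lower bound on the rest of $\cP$.
\end{proof}

\subsection{The stability number of infinite graphs}

Theorem~\ref{thm:main} also applies to kernels with corners. We illustrate this with the problem for which the hierarchy was designed. Let $G=(V,E)$ be a compact topological packing graph, so that each finite clique lies in an open clique. The bound $\nu_r(G)\ge\alpha(G)$ of \cite{KV} is the infimum of all $\lambda$ for which some $K\in Q^V_r$ equals $\lambda-1$ on the diagonal and $-1$ on the set $\bar E$ of distinct non-adjacent pairs.

\begin{corollary}\label{cor:alpha}
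If $V$ is metrizable, then $\nu_r(G)=\alpha(G)$ for some $r$.
\end{corollary}
\begin{proof}
Write $\alpha=\alpha(G)$. If $\bar E$ is empty, take $K=0$. Otherwise let $s(x,y)$ be the distance from $(x,y)$ to the closed set $\bar E$. By compactness there is $\eps>0$ such that $s\ge\eps$ where $d<\eps$, and such that any $\alpha+1$ points include two with $s\ge\eps$. Let $g=\min(1,s/\eps)$. The Motzkin--Straus theorem \cite{MS} gives $[g]\ge1/\alpha$ on finitely supported measures, hence on $\cP$.

The Lipschitz kernel $K=\alpha g\cdot(1+d)-1$ has the required values for $\lambda=\alpha$. It satisfies $[K]\ge\alpha[gd]$, which gives (A). A zero $\mu$ must be uniform on a maximum stable set. Each point $x$ outside this set has $g(x,p)=1$ for some atom $p$, so $U_\mu(x)\ge d(x,p)>0$. This is (B).
\end{proof}

\section{Exact bounds for generic kernels}\label{sec:generic}

\subsection{Kernels on manifolds and invariant kernels on the sphere}

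Let $\mathcal Z^k_n$ be the space of $C^k$ kernels on $S^{n-1}$ that are invariant under the orthogonal group $O_n$. All spaces of $C^k$ kernels carry the $C^k$ topology.

\begin{theorem}\label{thm:generic}
Let $V$ be a closed manifold and let $n\ge2$.
\begin{enumerate}[label=\alph*.]
\item For $2\le k\le\infty$, the hierarchy has finite convergence on an open dense set of $C^k$ kernels on $V$.
\item For $2\le k\le\infty$, it has finite convergence on an open dense subset of $\mathcal Z^k_n$.
\item For $k\in\{0,1\}$, all $C^k$ kernels on $V$ outside a meager set have $\lambda_r(K)<\lambda(K)$ for every $r$.
\end{enumerate}
\end{theorem}

The open sets in $a$ and $b$ consist of the kernels whose minimizers are all regular. We need three auxiliary results.

\begin{lemma}\label{lem:open}
Let $K_j\to K$ in $C^2$, and let minimizers $\mu_j$ of $K_j$ converge to a regular minimizer $\mu$ of $K$. Then $\mu_j$ is regular for large $j$.
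\end{lemma}
\begin{proof}
The potentials converge in $C^2$. Fix small balls around the atoms of $\mu$. For large $j$, the potential of $\mu_j$ has no minimum point outside the balls and at most one in each ball, with positive definite Hessian. As $\mu_j$ charges every ball, \eqref{eq:EL} shows that these points are atoms of $\mu_j$.
\end{proof}

\begin{proposition}\label{prop:zonal}
For $n\ge 2$ and $2\le k\le\infty$, the kernels whose minimizers are all regular are dense in $\mathcal Z^k_n$.
\end{proposition}

Section~\ref{sec:proofs} is devoted to this proposition. For the last auxiliary result, let $H$ be the $5\times5$ Horn matrix bordered by a zero row and column. It is copositive with $\lambda(H)=0$.

\begin{proposition}[Laurent and Vargas \cite{LV23}]\label{prop:horn}
There is no $r$ for which $(\sum_ix_i^2)^r\sum_{i,j}H_{ij}x_i^2x_j^2$ is a sum of squares.
\end{proposition}

The $6\times6$ matrices for which this form is a sum of squares make up a closed cone that contains $Q_r$. Hence $\lambda_r(H)<0$ for all $r$.

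\begin{proof}[\textbf{Proof of Theorem~\ref{thm:generic}}]
By Lemma~\ref{lem:open} and compactness of $\cP$, having only regular minimizers is an open condition for $k\ge2$. So $b$ follows from Proposition~\ref{prop:zonal} and Theorem~\ref{thm:smooth}.

$a.$ Embed $V$ in a Euclidean space. Polynomial kernels are dense, and such a kernel $K$ has a minimizer $\mu=\sum_iw_i\delta_{p_i}$ with finite support. Take a smooth $\psi\ge0$ that vanishes exactly at the $p_i$, with positive definite Hessians. Take smooth $g_i$ with $g_i(p_j)=\delta_{ij}-w_i$. For every $\eps>0$, the only minimizer of
\[
K(x,y)+\eps\Big(\psi(x)+\psi(y)+\sum_ig_i(x)g_i(y)\Big)
\]
is $\mu$. Its potential is $U_\mu+\eps\psi$, so it is regular. Now apply Theorem~\ref{thm:smooth}.

$c.$ Fix $r$. The set $\{\lambda_r<\lambda\}$ is open, and we show that it is dense. By the proof of $a$, it suffices to approximate a smooth $K$ with $\lambda(K)=0$ and a unique, finitely supported minimizer $\mu$. Let $p$ be an atom of $\mu$, with weight $w$. In the ball of radius $\ell$ about $p$ choose six smooth functions $\psi_a$ with disjoint supports, values in $[0,1]$ and gradients $O(1/\ell)$, and points $q_a$ with $\psi_a(q_a)=1$. The kernels
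\[
K_\ell(x,y)=K(x,y)+\ell^{3/2}\sum_{a,b}(H_{ab}-1)\psi_a(x)\psi_b(y)
\]
tend to $K$ in $C^1$ as $\ell\to0$. Their minimizers tend to $\mu$, and so give the ball mass at most $w+o(1)$. Since $K$ and $H$ are copositive,
\[
\lambda(K_\ell)\ge-\ell^{3/2}(w^2+o(1)).
\]
Let $\nu_a=\mu+w(\delta_{q_a}-\delta_p)$. Both $U_\mu$ and its gradient vanish at $p$, so
\[
M_{ab}:=\iint K_\ell\,d\nu_a\,d\nu_b=\ell^{3/2}w^2(H_{ab}-1)+O(\ell^2).
\]
Integrating a certificate for $K_\ell-\lambda\in Q^V_r$ against products of the $\nu_a$ gives a certificate for $M-\lambda$ at the same level. Therefore
\[
\lambda_r(K_\ell)\le\lambda_r(M)=\ell^{3/2}w^2(\lambda_r(H)-1)+O(\ell^2).
\]
As $\lambda_r(H)<0$, this is less than $\lambda(K_\ell)$ for small $\ell$.
\end{proof}

\subsection{Polynomial kernels}

For kernels of bounded degree, minimizers with infinite support can survive all small perturbations. Proposition~\ref{prop:patch} still applies, and $V$ may have singularities.

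\begin{theorem}\label{thm:poly}
Let $V\subset\R^n$ be compact and semialgebraic, and let $K$ be a polynomial kernel of degree at most $D$ in each argument. For Lebesgue almost every polynomial $h$ of degree at most $D$, the hierarchy has finite convergence for $K(x,y)+h(x)+h(y)$.
\end{theorem}
\begin{proof}
Let $\varphi:V\to\R^m$ list the monomials of degree at most $D$. Write $K(x,x')=\varphi(x)\tr A\varphi(x')$ with $A$ symmetric, and $h=b\tr\varphi$. The moment vector $y=\int\varphi\,d\nu$ ranges over a compact convex semialgebraic set $Y$, and the energy is $y\tr Ay+2b\tr y$.

\emph{Step 1: the exceptional set.} We use the Minty parametrization and Sard's theorem, as in \cite{DIL}. Let $\Pi$ be the nearest point projection onto $Y$. It is Lipschitz and semialgebraic. So there is an open set $\Omega$ with null complement on which $\Pi$ is $C^1$ and $I-\Pi'$ has locally constant rank. Put $\Theta(x)=\Pi(x)-x-A\Pi(x)$. We exclude three null sets of vectors $b$: the image $\Theta(\R^m\setminus\Omega)$, the critical values of $\Theta$ on $\Omega$, and the points where the least energy, a concave function of $b$, is not differentiable.

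For all other $b$ the optimal moment vector $y^*$ is unique. Let $x=y^*-Ay^*-b$. First order optimality gives $\Pi(x)=y^*$, hence $\Theta(x)=b$. Thus $x\in\Omega$, and for $P=\Pi'(x)$ the matrix $I-P+AP$ is invertible. With $\xi=y-y^*$, the energy minus its minimum is
\[
f=\Lambda+\xi\tr A\xi,\qquad\text{where }\Lambda(y):=2(y^*-x)\tr\xi\ge0\text{ on }Y .
\]

\emph{Step 2: curvature.} The convex function $x\mapsto\max_{y\in Y}(2x\tr y-\|y\|^2)$ has gradient $2\Pi$, and $\Pi$ is non-expansive. So $0\preceq P\preceq I$, and
\begin{equation}\label{eq:second}
\max_{y\in Y}\big(2e\tr\xi-\Lambda(y)-\|\xi\|^2\big)=e\tr Pe+o(\|e\|^2),
\end{equation}
with the maximum attained at $\xi=Pe+o(\|e\|)$. Evaluating $f\ge0$ there gives $P(I-P+AP)\succeq0$. This matrix has the same rank as $P$. Hence the form $A+P^{-1}-I$ is positive definite on the range of $P$.

Let $E=\ker(I-P)$. Define $G$ to be $(1-\eps)^2((P+\eps I)^{-1}-I)$ on $E^\perp$ and $0$ on $E$. As $\eps\to0$, it tends to $P^{-1}-I$ on the range of $P$ and to infinity on $\ker P$. Fix $\eps\in(0,1)$ so small that $G\succeq0$ and $A+G\succ0$. Taking $e=(P+\eps I)^{-1}\xi$ in \eqref{eq:second} shows that
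\begin{equation}\label{eq:curv}
\Lambda(y)\ge\xi\tr\big((P+\eps I)^{-1}-I\big)\xi\qquad\text{for $y\in Y$ near $y^*$.}
\end{equation}
The level set of $\mathrm{id}-\Pi$ through $x$ is a translate of the face $\{y\in Y:\Lambda(y)=0\}$. By the constant rank theorem it is, near $x$, a manifold with tangent space $E$. So this convex face contains a neighborhood of $y^*$ in $y^*+E$.

Now let $y\in Y$ be near $y^*$, and write $\xi=\xi_1+\xi_2\in E\oplus E^\perp$. The point
\[
y^*+(1-\eps)\xi_2=(1-\eps)y+\eps\big(y^*-\tfrac{1-\eps}{\eps}\xi_1\big)
\]
lies in $Y$, and \eqref{eq:curv} at this point reads $(1-\eps)\Lambda(y)\ge\xi\tr G\xi$. Say that this holds for $\|\xi\|\le t$. Scaling the other points of $Y$ towards $y^*$, we obtain
\begin{equation}\label{eq:global}
g(y)\Lambda(y)\ge\xi\tr G\xi\ \text{ on }Y,\qquad\text{where } g(y):=1-\eps+\|\xi\|^2/t^2 .
\end{equation}

\emph{Step 3: the certificate.} We view polynomials in $y$ as elements of $\cA$. Let $z\in V^r$, and let $\bar y=y^*+\bar\xi$ be the mean of the $\varphi(z_i)$. Since $G\succeq0$, the symmetric tensor of order $r$ that represents $\xi\tr G\xi$ is at most $\bar\xi\tr G\bar\xi$ at $z$. The one that represents $g\Lambda$ equals
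\[
\frac1r\sum_i\Lambda(\varphi(z_i))\big(g(\bar y)+O(1/r)\big)\ \ge\ \big(g(\bar y)-C/r\big)\Lambda(\bar y).
\]
For large $r$, \eqref{eq:global} therefore gives $(g+\eps/2)\Lambda-\xi\tr G\xi\in\cA_+$.

Put $u=\Lambda+\xi\tr(A+G)\xi\in\cQ$ and $c=1-g-\eps/2$. Then $c<1$, $c(y^*)>0$, and
\[
f\geQ c\Lambda+\xi\tr(A+G)\xi\geQ cu .
\]
Also $f=u-\xi\tr G\xi\in\cJ(u)$, because $A+G\succ0$. Proposition~\ref{prop:patch} applies with $\rho_1=\rho=1$.
\end{proof}

\section{Connection to existing finite convergence results}\label{sec:connections}

Nie's theorem \cite{Nie} rests on Marshall's boundary Hessian condition \cite{Marshall}, which forces the minimizers to be isolated. Laurent and Vargas \cite{LV22} used it for the stability number of graphs without critical edges. For Parrilo's hierarchy on finite graphs, Schweighofer and Vargas \cite{SV} then proved finite convergence in general, and Baek and Vargas \cite{BaekV} proved exactness at level $\alpha-1$. Theorem~\ref{thm:smooth} needs no isolation, and the set of minimizers need not even be a manifold. The reason is \eqref{eq:eig}: the positions of the samples enter only as parameters of a PSD matrix, so no sum of squares decomposition in the positions is required.

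Neither half of regularity can be dropped. The matrix $H$ satisfies (A) but not (B), and it has no finite convergence. For the Hessian condition, take disjoint arcs $I_j$ of the circle that shrink to a point $p$ outside them. In each $I_j$ take five smooth bumps $\psi_{ja}\ge0$ of height one with disjoint supports, and let
\[
K(x,y)=\psi(x)+\psi(y)+\sum_j\beta_j\sum_{a,b\le5}H_{ab}\psi_{ja}(x)\psi_{jb}(y).
\]
Here $\beta_j>0$ decreases so fast that the sum is smooth. The smooth function $\psi\ge0$ vanishes only at $p$ and is $o(\beta_j)$ on $I_j$. The only zero of $K$ is $\delta_p$, and it satisfies (B). But $K$ has principal submatrices $\beta_j(H+o(1))$, so $\lambda_r(K)<0$ for every $r$.

Theorem~\ref{thm:generic}$b$ is false for level zero alone. The kissing number in dimension four is $24$ \cite{Musin}, whereas the LP bound is at least $25$ \cite{AB}. So the invariant kernel on $S^3$ from the proof of Corollary~\ref{cor:alpha} has $\lambda_0<\lambda$. This gap persists for all kernels uniformly close to it.

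Proposition~\ref{prop:zonal} and Lemma~\ref{lem:open} also show that, on an open dense set of smooth invariant kernels, all minimizers are finitely supported. Discreteness of minimizers for particular classes of kernels is studied in \cite{BGMPV,Park}.

Our proofs give no explicit level. They concern the cones $Q^V_r$ themselves, whose certificates are continuous tensors, and we do not claim that the sum of squares truncations used for computing in \cite{KV} become exact. We also do not know whether finite convergence holds for almost every \emph{invariant} polynomial kernel of a fixed degree, since the external fields in Theorem~\ref{thm:poly} break the symmetry.

\section{Proof of Proposition~\ref{prop:zonal}}\label{sec:proofs}

We identify an invariant kernel with a function of $x\tr y$. The space $\mathcal Z^k_n$ is a Baire space, and polynomials are dense in it, as one sees by averaging polynomial approximations over $O_n$. The \emph{rank} of a measure is the dimension of the span of its support. For a finite set $D\subset[-1,1)$ let
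\[
N_D(t)=(1-t)\prod_{a\in D}(t-a)^2 .
\]

\begin{lemma}\label{lem:penalty}
Let $K\in\mathcal Z^k_n$ have a finitely supported minimizer, let $D$ be the set of inner products between its distinct atoms, and let $\eps>0$. The minimizers of $K+\eps N_D$ are those minimizers of $K$ whose distinct support points have inner products in $D$. They are finitely supported. For the potential of such a minimizer $\mu$ with respect to $K+\eps N_D$:
\begin{enumerate}[label=\alph*.]
\item the Hessian on $S^{n-1}$ is positive definite at each atom;
\item at any other minimum point, all inner products with the atoms lie in $D$;
\item the restriction to the unit sphere in the span of $\supp\mu$ has positive definite Hessian at all its minimum points.
\end{enumerate}
\end{lemma}
\begin{proof}
The description of the minimizers holds because $N_D\ge0$ on $[-1,1]$ and $N_D$ vanishes exactly on $D\cup\{1\}$. Their supports are separated, hence finite. The new potential is $U_\mu(x)+\eps\sum_iw_iN_D(x\tr p_i)$, and at a minimum point every summand is minimal. This gives $b$. Claim $a$ follows from $N_D'(1)<0$, and $c$ follows from $a$, $b$ and $N_D''>0$ on $D$.
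\end{proof}

\begin{lemma}\label{lem:finite}
Every non-empty open set $\mathcal O\subseteq\mathcal Z^k_n$ has a non-empty open subset in which each kernel has a finitely supported minimizer.
\end{lemma}
\begin{proof}
The least rank of a minimizer is a bounded, integer valued, lower semicontinuous function of the kernel. Passing to the open set where it is largest, we may assume that it equals $s$ on $\mathcal O$. Choose $K_*=K+\eps N_D\in\mathcal O$ as in Lemma~\ref{lem:penalty}, with $K$ a polynomial.

Let $K_j\to K_*$ in $\mathcal O$, and let $\mu_j$ be a minimizer of $K_j$ of rank $s$. After rotations, all $\mu_j$ live on one subsphere $S^{s-1}$. A subsequence converges to a minimizer of $K_*$ on $S^{s-1}$, which must have rank $s$. The potentials converge in $C^2$. By Lemma~\ref{lem:penalty}$c$, they eventually have finitely many minimum points on $S^{s-1}$, and then $\mu_j$ is finitely supported. So a neighborhood of $K_*$ has the required property.
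\end{proof}

\begin{lemma}\label{lem:meager}
The kernels in $\mathcal Z^k_n$ having a finitely supported minimizer that is not regular form a meager set.
\end{lemma}
\begin{proof}
Fix integers $m,s,j\ge1$ with $s\le n$. Let $\mathcal M$ be the compact set of probability measures $\sum_{i=1}^mw_i\delta_{p_i}$ on $S^{s-1}\subseteq S^{n-1}$ such that
\[
w_i\ge1/j,\qquad p_i\tr p_l\le1-1/j\ \ (i\ne l),\qquad \sum_ip_ip_i\tr\succeq I_s/j .
\]
By Lemma~\ref{lem:open}, the kernels with a non-regular minimizer in $\mathcal M$ form a closed set $\mathcal B$. It suffices to show that $\mathcal B$ has no interior. Suppose that it has.

\emph{Step 1: a family with two parameters.} Let $\kappa$ be a smooth function on $\R$, equal to $1$ near $1$ and to $0$ near $(-\infty,1-1/j]$. Choose $K=g+t_0\kappa$ in the interior of $\mathcal B$, where $g$ is a polynomial and the concave function $t\mapsto\lambda(g+t\kappa)$ is differentiable at $t_0$. Adding a constant, we may assume $\lambda(K)=1$.

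By differentiability, $[\kappa]$ takes the same value at all minimizers of $K$. On measures with the same support as a member of $\mathcal M$, it is the strictly convex function $\sum_iw_i^2$. So a minimizer $\mu\in\mathcal M$ is the only minimizer with its support. As in Lemma~\ref{lem:supports}, $K(p,p)-\mathbf 1\mathbf 1\tr$ is PSD. A non-zero null vector of $K(p,p)$ would have sum zero and produce a segment of minimizers. Hence $K(p,p)\succ0$.

Take $D$ from one minimizer in $\mathcal M$, and put
\[
K_{\eta,t}=K+\eta^{-1}N_D+t\kappa .
\]
Fix $\eta_0$ so large that $K_{\eta_0,0}$ is in the interior of $\mathcal B$. By Lemma~\ref{lem:penalty}, $K_{\eta_0,0}$ has finitely many minimizers $\mu\in\mathcal M$ up to $O_s$. For each of them, the minimum points of the potential outside the support have finitely many projections $q$ onto $\R^s$. We show that these extra minimum points disappear for most $(\eta,t)$ near $(\eta_0,0)$.

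\emph{Step 2: an analytic equation.} Fix such a $\mu=\sum_iw_i\delta_{p_i}$ and such a $q$. Let $p(\zeta)\in(S^{s-1})^m$ be an analytic slice through $p=p(0)$, transversal to the orbit of $O_s$. Let $q(\xi)$ be an analytic chart with $q(0)=q$, either of $S^{s-1}$ (if $\|q\|=1$) or of $\R^s$ (if $s<n$). Define matrices $A(\zeta),B(\zeta)$ and vectors $a(\zeta,\xi),b(\zeta,\xi)$ by
\[
A_{il}=K(p_i\tr p_l),\quad B_{il}=N_D(p_i\tr p_l),\quad a_i=K(q\tr p_i),\quad b_i=N_D(q\tr p_i).
\]
They are analytic near the origin, and $B$ and $b$ vanish there together with their first derivatives. We keep only those charts for which $\partial_\xi(a\tr w)=0$ at the origin. Consider the following system in $(y,\zeta,\xi)$:
\begin{equation}\label{eq:system}
(A+\eta^{-1}B+tI)y=\mathbf 1,\qquad
\partial_\zeta\,y\tr(A+\eta^{-1}B)y=0,\qquad
\partial_\xi\,(a+\eta^{-1}b)\tr y=0 .
\end{equation}
For $t=0$ and every $\eta>0$ it has the solution $(w,0,0)$. We check that the Jacobian is invertible there.

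The Hessian of $w\tr Bw$ in $\zeta$ is positive definite. Indeed, an infinitesimal motion in $\R^s$ of a spanning configuration that preserves all inner products is an infinitesimal rotation. The function $y\tr Ay-2\cdot\mathbf 1\tr y$ has a local minimum at $(w,0)$, since $\lambda(K)=1$. So its Hessian is PSD, and it is positive definite in $y$ because $A(0)\succ0$. It follows that $y\tr(A+\eta^{-1}B)y-2\cdot\mathbf 1\tr y$ has positive definite Hessian in $(y,\zeta)$. The first two equations of \eqref{eq:system} are its critical point equations, and they do not involve $\xi$.

The Hessian of $b\tr w$ in $\xi$ is positive definite because the $p_i$ span $\R^s$. The Hessian of $a\tr w$ in $\xi$ is PSD, because $q$ is a critical point that minimizes this function on $S^{s-1}$, or on the closed unit ball when the chart is one of $\R^s$. Thus the Jacobian is block triangular with invertible diagonal blocks.

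Now substitute $\zeta=\eta\zeta'$ and $\xi=\eta\xi'$ in \eqref{eq:system}. Since $B$ and $b$ vanish to second order, the system extends analytically to $\eta=0$. There the first equation becomes $(A(0)+tI)y=\mathbf 1$. At $t=0$ the point $(w,0,0)$ is still a solution, and the Jacobian is block triangular. Its diagonal blocks are $A(0)$ and the Hessians of $w\tr Bw$ and $b\tr w$. By the implicit function theorem, the system has a locally unique analytic solution for $(\eta,t)$ in a connected neighborhood of $[0,\eta_0]\times\{0\}$. Along this solution put
\[
\gamma(\eta,t)=(a+\eta^{-1}b)\tr y-1 .
\]
This function is analytic, and
\[
\gamma(0,t)=a(0,0)\tr(A(0)+tI)^{-1}\mathbf 1-1 .
\]
The right side is a rational function of $t$ that tends to $-1$ at infinity. Hence $\gamma$ does not vanish identically near $(\eta_0,0)$.

\emph{Step 3: the contradiction.} We have defined finitely many functions $\gamma$. Choose a sequence $(\eta_l,t_l)\to(\eta_0,0)$ that avoids all their zeros. For large $l$, the kernel $K_l=K_{\eta_l,t_l}$ has a non-regular minimizer $\mu_l\in\mathcal M$. After passing to a subsequence and applying elements of $O_s$, the $\mu_l$ converge to one of the measures $\mu$ and have atoms $p(\zeta_l)$.

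By Lemma~\ref{lem:penalty}$a$ and the proof of Lemma~\ref{lem:open}, regularity of $\mu_l$ does not fail in small balls around the atoms of $\mu$. So the potential of $\mu_l$ has a minimum point outside these balls. Along a subsequence, the projections $q_l$ of these points tend to one of the points $q$, and either all $\|q_l\|=1$ or all $\|q_l\|<1$. Use the chart of $S^{s-1}$ in the first case and of $\R^s$ in the second, and write $q_l=q(\xi_l)$.

Let $y_l$ be the weight vector of $\mu_l$ divided by $\lambda(K_l)$. By \eqref{eq:EL} and minimality, $(y_l,\zeta_l,\xi_l)$ solves \eqref{eq:system}. Passing to the limit in the third equation shows that the chart is one of those we kept. The potential of $\mu_l$ equals $\lambda(K_l)$ at its minimum points, so local uniqueness gives $\gamma(\eta_l,t_l)=0$ for large $l$. This contradicts the choice of the sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:zonal}}]
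Let $\mathcal O$ be a non-empty open set. By Lemmas~\ref{lem:finite} and~\ref{lem:meager} and Baire's theorem, some $K\in\mathcal O$ has a finitely supported minimizer, and all its finitely supported minimizers are regular. Take $D$ as in Lemma~\ref{lem:penalty} and $\eps>0$ with $K+\eps N_D\in\mathcal O$. Each minimizer of this kernel is a finitely supported minimizer of $K$. Its potential has increased by a smooth non-negative function that vanishes at the atoms, so it is still regular.
\end{proof}

\end{document}
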